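# The price of pooling in path-norm: exact rates, composition and the median

Claude

*Autonomous unpublished manuscript*

## Abstract

Every pooling neuron can be rewritten with ReLU neurons. This work determines how much $L^1$ path-norm the best rewriting needs. For networks with $M$ max-pooling layers of kernel size $K$, the worst-case factor is exactly $(2-1/K)^M$. It cannot be lowered by allowing arbitrary depth and width, free biases, or limits of networks. For neurons that return the $k$-th largest of $K$ inputs, the factor has the form $c_{k,K}^M$, and $c_{k,K}$ stays bounded if and only if $\min(k,K+1-k)$ does. In particular, a ReLU network needs path-norm $\Omega(K\log K)$ to compute the median of $K$ numbers.

The main tool is a composition theorem: minimal path-norms multiply when two functions are composed through a large average.

## 1 Introduction

The $L^1$ path-norm controls the generalization error of a ReLU network independently of its width (Neyshabur et al., 2015; Barron & Klusowski, 2019). Gonon et al. (2024) extended it to networks whose neurons may also return a maximum or another order statistic. They proved a dedicated contraction lemma to carry the generalization bound over to this setting.

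Yet such neurons compute nothing that ReLU neurons cannot, since $\max(a,b)=a+\mathrm{ReLU}(b-a)$. One could rewrite the network and apply the older theory. This identity uses $a$ twice, so it inflates the path-norm at every pooling layer, but a global rewriting might do much better. *Is the path-norm with pooling a new measure of the complexity of a function, or the old one up to a constant?*

An answer requires lower bounds that hold against all depths and widths and that distinguish ReLU neurons from pooling neurons. Lipschitz constants and Rademacher complexities are of little help here, because Gonon et al. (2024) bound both for the two kinds of network.

*This work shows that the two measures differ exponentially, and finds the exact rate.* First, **it bounds the cost of a single pooling neuron**. The maximum of $K$ numbers costs exactly $2K-1$ without pooling, against $K$ with it. For the median, the ratio is unbounded.

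Second, **it proves that costs multiply under composition through a large average**. This holds for all positively homogeneous functions of finite cost, provided the inner one takes both signs. Consequently, in the worst case, no global rewriting beats the best neuron-by-neuron one. Table 1 summarizes the results.

**Table 1:** Path-norm with and without pooling neurons. The last column allows any depth and width (Definition 2.2).

| Function | Path-norm of its pooling network | Smallest path-norm without pooling |
|---|---|---|
| Maximum of $K$ inputs | $K$ | $2K-1$ |
| $k$-th largest of $K$ inputs, $k$ fixed | $K$ | $\Theta(K)$ |
| Median of $K$ inputs | $K$ | $\Omega(K\log K)$ and $O(K^2)$ |
| $M$ max-pooling layers separated by large averages | $K^M$ | tends to $(2K-1)^M$ |

**Paper structure.** Section 2 defines the model and the cost of a function. Section 3 states the results and outlines their proofs. Appendices A to D give complete proofs, and Appendix E discusses related works.

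## 2 Pooling networks and ReLU cost

### 2.1 Networks and path-norm

We use the model of Gonon et al. (2024), with a scalar output. Write $\mathrm{pool}_{k,K}(x)$ for the $k$-th largest coordinate of $x\in\mathbb R^K$.

**Definition 2.1.** A *network* is a finite directed acyclic graph with one output neuron, edge weights $\theta^{u\to v}$ and biases $b_v$. Input neurons return the coordinates of $x$. Any other neuron $v$, with antecedents $u_1,\dots,u_K$, returns one of
$$b_v+\sum_i\theta^{u_i\to v}u_i,\qquad \mathrm{ReLU}\Big(b_v+\sum_i\theta^{u_i\to v}u_i\Big),\qquad b_v+\mathrm{pool}_{k,K}\big((\theta^{u_i\to v}u_i)_i\big).$$
Neurons of the last kind are *pooling neurons of type $(k,K)$*. A network without them is *plain*, so a plain network may contain averages. The *pooling depth* is the largest number of pooling neurons on a path. The function computed by the network is denoted $R_\theta$.

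The $L^1$ path-norm $\|\Phi(\theta)\|_1$ is the value at the output neuron of the recursion
$$N(v)=1\ \text{ for inputs},\qquad N(v)=|b_v|+\sum_i|\theta^{u_i\to v}|\,N(u_i)\ \text{ otherwise}.\tag{1}$$
Dropping $|b_v|$ gives the smaller quantity $\|\Phi^{\rm in}(\theta)\|_1$, which counts only the paths that start at an input.

### 2.2 The ReLU cost of a function

Let $Q$ denote the cube $[-2,2]^d$ in the relevant dimension $d$.

**Definition 2.2.** The *ReLU cost* of a continuous function $f$ is
$$\mathcal C(f):=\inf\Big\{\liminf_n\|\Phi^{\rm in}(\theta_n)\|_1\ :\ \theta_n\text{ plain},\ R_{\theta_n}\to f\text{ uniformly on }Q\Big\},$$
where the architecture may change with $n$. The *price* of a pooling neuron of type $(k,K)$ is
$$c_{k,K}:=\mathcal C(\mathrm{pool}_{k,K})/K .$$

The cost is a seminorm, possibly infinite, and $\mathcal C(\mathrm{ReLU}\circ f)\le\mathcal C(f)$. For positively homogeneous $f$, the size of the cube plays no role.

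**Lower bounds on the cost apply to finite datasets.** Suppose $t<\mathcal C(f)$. Then there are a finite set of inputs and a tolerance $\varepsilon>0$ such that every plain network fitting $f$ within $\varepsilon$ on this set has $\|\Phi(\theta)\|_1>t$. Otherwise, finer grids and smaller tolerances would give networks of path-norm at most $t$ that, being $t$-Lipschitz, converge uniformly to $f$.

## 3 The price of removing pooling

### 3.1 Main result

**Theorem 3.1.** *Let $1\le k\le K$ and $M\ge1$. Over all networks of pooling depth at most $M$ whose pooling neurons have type $(k,K)$,*
$$\sup\big\{\mathcal C(R_\theta):\|\Phi(\theta)\|_1\le1\big\}=c_{k,K}^{\,M}.$$
*For max-pooling ($k=1$), this equals $(2-1/K)^M$. In that case every such network also has an exactly equivalent plain network $\theta'$ with*
$$\|\Phi(\theta')\|_1\le(2-1/K)^M\,\|\Phi(\theta)\|_1 .$$

Up to scaling, the supremum is approached by networks that simply alternate pooling and averaging.

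The generalization bound of Gonon et al. (2024) is proportional to $\|\Phi(\theta)\|_1$. For one pooling type, its remaining dependence on the depth $D$ and the kernel size is of order $\sqrt{D\log(5K)}$. Theorem 3.1 shows that it *cannot be recovered by rewriting the network and applying a path-norm bound for plain networks*, since that route loses an exponential factor. When pooling layers are few, the loss is small: at most $17/9$ for a ResNet ($M=1$, $K=9$), and less than $17$ for a VGG ($M=5$, $K=4$).

Theorem 3.1 follows from the next two results (Appendix D).

### 3.2 What does one pooling neuron cost?

**Theorem 3.2.** *We have $c_{1,K}=c_{K,K}=2-1/K$. In general, with $j=\min(k,K+1-k)$ and $\log$ the natural logarithm,*
$$\max\Big\{2-\frac1K,\ \frac{\log j}{4}\Big\}\ \le\ c_{k,K}\ \le\ \min\{12K,\ 1300j^2\}.$$

*Sketch of proof of the lower bounds.* Details are in Appendix B. Near each point of the diagonal, an order statistic looks like a copy of itself. A nearly optimal network therefore has almost no inactive part there, since deleting that part and zooming in would give a cheaper network. So the signed weights of all its paths add up to the slope along the diagonal, which is $1$. The positive paths must weigh at least $K$, hence the negative ones weigh at least $K-1$.

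When $1<k<K$, one coordinate can be made either large or small, and an order statistic of the others remains in both cases. We show that these two restrictions together deactivate a constant amount of path weight belonging to the *other* coordinates. Iterating gives a harmonic sum. ∎

### 3.3 How do costs compose?

For $f:\mathbb R^p\to\mathbb R$ and $g:\mathbb R^q\to\mathbb R$, define a function of $pm$ disjoint blocks of variables $x^{i,s}\in\mathbb R^q$ by
$$(f\circ_m g)(x):=f\Big(\frac1m\sum_{s=1}^m g(x^{1,s}),\ \dots,\ \frac1m\sum_{s=1}^m g(x^{p,s})\Big).$$

**Theorem 3.3 (Composition).** *Let $f$ and $g$ be continuous, positively homogeneous and of finite cost. Assume that $g$ takes both signs. Then*
$$\lim_{m\to\infty}\mathcal C(f\circ_m g)=\mathcal C(f)\,\mathcal C(g).$$

*Sketch of proof.* Details are in Appendix C.

**Classical ingredients.** The upper bound is a substitution. For the lower bound, we follow the plan of shrinkage arguments for Boolean formulas (Subbotovskaya, 1961): unfold the network into a tree, restrict its inputs at random, and simplify. By duality, there are a random point and a random direction along which $g$ has mean slope almost $\mathcal C(g)$, while every plain network has mean slope at most its path-norm. Moving each block along such a direction turns a network for $f\circ_m g$ into one for approximately $\mathcal C(g)f$.

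**New ingredients.** The restricted network is too expensive, because only the *means* of its slopes are controlled. To replace the slopes by their means, we move each block out of the subtrees where it holds a noticeable share of the weight. Giving the blocks widely different scales makes the resulting errors martingale differences. A maximal inequality on the tree then shows that these errors average out, whichever neurons are active and whatever the depth. ∎

**Remark 3.1.** The average is needed. If $f$ and $g$ are both the maximum of two numbers, then $f\circ_1g$ is the maximum of four and costs $7$, whereas $\mathcal C(f\circ_mg)\to9$.

## 4 Conclusion

**Contribution.** Pooling neurons change the path-norm as a measure on functions. For max-pooling, the worst-case factor is exactly $2-1/K$ per layer. For the median, a single layer already gives an unbounded factor. More generally, Theorem 3.3 turns a lower bound for one small function into a lower bound for deep compositions, valid against every plain architecture.

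**What remains open.** 1) The price of the median is only located between orders $\log K$ and $K$. 2) The averaging windows in the lower bound are chosen successively large, and the separation may require very accurate approximation. We do not know whether the exponential gap persists with windows of constant size. 3) The results concern the worst case, and give no lower bound for a particular trained network.

# Supplementary material

## A Basics on formulas

**Definition A.1.** A *formula* is a finite rooted tree in which each vertex $v$ carries an affine function $\ell_v(x)=\langle a_v,x\rangle+b_v$ and an interval $I_v\in\{\mathbb R,[0,\infty),(-\infty,0]\}$, with $I_v=\mathbb R$ at the root. The *pre-activation*, *output* and *residual* of $v$ are
$$z_v=\ell_v+\sum_{w\text{ child of }v}o_w,\qquad o_v=\mathrm{proj}_{I_v}(z_v),\qquad r_v=z_v-o_v .$$
We write $u$ both for the formula and for the function $o_{\rm root}$.

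The subtree rooted at $v$ is denoted $T_v$. A set of vertices is *closed* if it is a union of such subtrees. An *antichain* is a set of vertices whose subtrees are disjoint. A vertex is *topmost* with some property if it has the property and no strict ancestor does.

The *mass* of a set $S$ of vertices is $\mu(S)=\sum_{v\in S}\|a_v\|_1$, and $\mu(u)$ is the total mass. A subscript restricts the mass to one coordinate or one block of coordinates.

**Lemma A.1.** *The cost $\mathcal C(f)$ is the infimum of $\liminf_n\mu(u_n)$ over formulas $u_n\to f$ uniformly on $Q$. When it is finite, some sequence attains it.*

*Proof.* Formulas are added by attaching them to a new root, which adds their masses. A formula is multiplied by $t$ by multiplying every $\ell_v$ by $t$, and reflecting the intervals if $t<0$. A ReLU is applied by giving the root the interval $[0,\infty)$ and adding a new root. By induction over its neurons, a plain network is thus computed by a formula of mass $\|\Phi^{\rm in}(\theta)\|_1$.

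Conversely, since $\min(z,0)=-\mathrm{ReLU}(-z)$, a formula is a plain network with weights $\pm1$ on the tree edges. Each vertex has a single path to the root, so $\|\Phi^{\rm in}\|_1=\mu(u)$. The last claim follows by a diagonal argument. ∎

We use two more operations.

- *Zooming.* For $\gamma>0$, the function $x\mapsto u(x_0+\gamma x)/\gamma$ is a formula with the same vectors $a_v$.
- *Substitution.* The function $u(u_1,\dots,u_d)$ is a formula of mass $\sum_i\mu_i(u)\mu(u_i)$.

By zooming, the approximants of a positively homogeneous function can be made to converge on any given cube. Substitution then gives, in the setting of Theorem 3.3,
$$\mathcal C(f\circ_mg)\le\mathcal C(f)\,\mathcal C(g).\tag{2}$$
Averaging the approximants of $\mathrm{pool}_{k,K}$ over all permutations of the coordinates equalizes their masses $\mu_i$. Substitution then gives, for functions $f_i$ of finite cost,
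$$\mathcal C\big(\mathrm{pool}_{k,K}(f_1,\dots,f_K)\big)\le c_{k,K}\sum_i\mathcal C(f_i).\tag{3}$$

**Lemma A.2 (Perturbation).** *Evaluate a formula twice, with two arbitrary families of numbers in place of $(\ell_v(x))_v$. Let $\Delta$ denote the difference between the two evaluations.*

1. *For every closed set $S$, $\ \sum_{v\in S}|\Delta r_v|\le\sum_{v\in S}|\Delta\ell_v|$.*
2. *For every vertex $v$, $\ |\Delta o_v|\le\sum_{w\in T_v}|\Delta\ell_w|$.*
3. *With a maximum over antichains $\mathcal A$, $\ |\Delta o_{\rm root}|\le2\max_{\mathcal A}\sum_{v\in\mathcal A}\big|\sum_{w\in T_v}\Delta\ell_w\big|$.*

*Proof.* Both $o_v$ and $r_v$ are non-decreasing functions of $z_v$, and their sum is $z_v$. Hence
$$|\Delta r_v|+|\Delta o_v|=|\Delta z_v|\le|\Delta\ell_v|+\sum_{w\text{ child of }v}|\Delta o_w| .$$
Summing over $S$, or over $T_v$, proves the first two items.

Also, $\Delta o_v=\tau_v\Delta z_v$ for some $\tau_v\in[0,1]$, so
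$$\Delta o_{\rm root}=\sum_w\Delta\ell_w\prod_{v:\,w\in T_v}\tau_v .$$
This expression is affine in each $\tau_v$, so its absolute value is largest when all $\tau_v\in\{0,1\}$. It then equals $\sum_w\Delta\ell_w-\sum_{v\in\mathcal A}\sum_{w\in T_v}\Delta\ell_w$, where $\mathcal A$ consists of the topmost vertices with $\tau_v=0$. Both $\{\text{root}\}$ and $\mathcal A$ are antichains, which proves the last item. ∎

For $h\ne0$, write $D_h\varphi(t)=(\varphi(t+h)-\varphi(t))/h$.

**Lemma A.3 (Restriction to a line).** *If $u$ is a formula and $\varphi(t)=u(x+tx')$, then*
$$\int_{\mathbb R}|D_h\varphi-\varphi'|\le2|h|\,\|x'\|_\infty\,\mu(u).$$

*Proof.* For a continuous piecewise affine function $\psi$, list its slopes from left to right and add a zero at both ends. Let $V(\psi)$ be the total variation of this list. Then $V$ is subadditive, $V(-\psi)=V(\psi)$, and $V$ is twice the absolute slope for an affine function.

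We claim that $V(\max(\psi,0))\le V(\psi)$. On each maximal interval where $\psi<0$, a run of slopes is replaced by a zero. If the interval is bounded, the run contains both signs. A zero can then be inserted in it without changing the variation, and deleting the other entries does not increase it. If the interval is unbounded, the run is next to an end zero and is simply deleted. This proves the claim.

By induction on the tree, $V(\varphi)\le2\sum_v|\langle a_v,x'\rangle|$. Finally, $D_h\varphi$ is an average of translates of $\varphi'$ by at most $|h|$, so the integral is at most $|h|V(\varphi)$. ∎

A *certificate* is a finite signed measure $\lambda$ on $Q$ such that $|\lambda(u)|\le\mu(u)$ for every formula $u$. In particular, a certificate vanishes on constants.

**Lemma A.4 (Duality).** *If $0<t<\mathcal C(f)$, some certificate satisfies $\lambda(f)>t$.*

*Proof.* The uniform closure $\mathcal B$ of the formulas of mass at most $1$ is convex and symmetric, and $f/t\notin\mathcal B$. The Hahn–Banach and Riesz theorems give a measure with $\lambda(f/t)>\sup_{\mathcal B}|\lambda|$. Rescale it so that $\lambda(f/t)>1\ge\sup_{\mathcal B}|\lambda|$. ∎

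## B The cost of one pooling neuron (Theorem 3.2)

The symmetry $x\mapsto-x$ gives $c_{k,K}=c_{K+1-k,K}$.

### B.1 Upper bounds

**The maximum.** Set $h_K=0$ and $h_i=\mathrm{ReLU}(x_{i+1}-x_i+h_{i+1})$ for $i<K$. By induction, $h_i=\max(x_i,\dots,x_K)-x_i$, so
$$\max(x_1,\dots,x_K)=x_1+h_1 .\tag{4}$$
This formula uses $x_K$ once and every other coordinate twice. Hence $c_{1,K}\le2-1/K$.

**Any rank.** For $k\ge1$, the sum of the $k$ largest coordinates equals
$$\min_{1\le s\le K}\Big[kx_s+\sum_i\mathrm{ReLU}(x_i-x_s)\Big]$$
(Ogryczak & Tamir, 2003). Indeed, each bracket is at least that sum, with equality when $x_s$ is the $k$-th largest. Each bracket has mass at most $3K$, so by (4) their minimum costs at most $6K^2$. Subtracting the sums for $k$ and $k-1$ gives $c_{k,K}\le12K$.

**Ranks near the extremes.** We prove $c_{k,K}\le1300k^2$ by downward induction on $k$. Let $G=20k^2$. If $G\ge K$, the previous bound suffices.

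Otherwise, split the coordinates uniformly at random into $G$ groups of sizes $\lfloor K/G\rfloor$ or $\lceil K/G\rceil$. Let $Y(x)$ be the $k$-th largest of the group maxima. By (3) and the two bounds above, $\mathcal C(Y)\le12G\cdot2K=480k^2K$.

Reveal the groups of the coordinates in decreasing order of value, and let $k+t$ be the first time at which $k$ groups are occupied. The law $(\pi_t)_{t\ge0}$ of $t$ does not depend on $x$, and
$$\mathbb EY=\sum_{t=0}^{K-k}\pi_t\,\mathrm{pool}_{k+t,K}.$$
While fewer than $k$ groups are occupied, the next coordinate falls in an occupied group with conditional probability at most $k\lceil K/G\rceil/K\le2k/G$. So for $t\ge1$,
$$\pi_t\le\binom{k+t-1}{t}(2k/G)^t\le(2k^2/G)^t=10^{-t},$$
and $\pi_0\ge8/9$. The triangle inequality and the induction hypothesis now give
$$\tfrac89\,c_{k,K}\le480k^2+1300k^2\sum_{t\ge1}10^{-t}(1+t)^2\le1143k^2 .$$
Thus $c_{k,K}\le1300k^2$.

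### B.2 Pruning

Consider the box $\|x-x_0\|_\infty\le\gamma$. Evaluate a formula with the two families $\ell_v^\pm=\ell_v(x_0)\pm\gamma\|a_v\|_1$, obtaining $z_v^\pm$, $o_v^\pm$ and $r_v^\pm$. By monotonicity, these values enclose those taken on the box.

Call a non-root vertex *frozen* if $o_v^+=o_v^-$. The *dead set* $\mathcal D(x_0,\gamma)$ is the union of the subtrees of the frozen vertices. *Pruning* deletes this set and adds the output of each topmost frozen vertex to the bias of its parent. It preserves the function on the box. It also preserves both evaluations at the remaining vertices, so none of them is frozen afterwards.

Write $\mathrm{res}_S(x)=\sum_{v\in S}|r_v(x)|$, and omit $S$ when it is the whole tree.

**Lemma B.1.** *For $x$ in the box and $S$ closed, $\ \sum_{v\in S\text{ not frozen}}|r_v(x)|\le2\gamma\mu(S)$.*

*Proof.* If $v$ is not frozen, then $[z_v^-,z_v^+]$ meets $I_v$. So $r_v^-\le0\le r_v^+$, and $|r_v(x)|\le r_v^+-r_v^-$. Conclude with Lemma A.2(1). ∎

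Let $L_v=\sum_{w\in T_v}\ell_w$ be the affine function that $v$ would compute without any activation, and let $L=L_{\rm root}$. By induction, $L_v-o_v=\sum_{w\in T_v}r_w$. Hence
$$|L_v(x)-o_v(x)|\le\mathrm{res}_{T_v}(x).\tag{5}$$

For the rest of this appendix, let $f=\mathrm{pool}_{k,K}$ and $X=\mathcal C(f)$. Fix formulas $u=u_n\to f$ with $\mu(u)\to X$, already pruned on the box $Q$. The notation $o(1)$ refers to $n\to\infty$ with $\gamma\in(0,1)$ fixed.

**Lemma B.2.** *For $t\in\{-1,0,1\}$, we have $\mathrm{res}(t\mathbf 1)\to0$. Moreover, $\sum_i\partial_iL\to1$.*

*Proof.* Let $\mathcal D=\mathcal D(t\mathbf 1,\gamma)$. We have $f(t\mathbf 1+\gamma x/2)=t+\gamma f(x)/2$. So pruning $\mathcal D$, subtracting $t$ and zooming yields formulas of mass $\mu(u)-\mu(\mathcal D)$ that converge to $f$ on $Q$. By the minimality of $X$, this forces $\mu(\mathcal D)\to0$.

Apply Lemma B.1 with the box $Q$ to the vertices in $\mathcal D$, and with the small box to the others:
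$$\mathrm{res}(t\mathbf 1)\le4\mu(\mathcal D)+2\gamma\mu(u)=2\gamma X+o(1).$$
Since $\gamma$ is arbitrary, the first claim follows. By (5), $\sum_i\partial_iL=L(\mathbf 1)-L(0)\to f(\mathbf 1)-f(0)=1$. ∎

### B.3 Lower bounds

**The bound $2K-1$.** Fix a coordinate $i$. Set $k-1$ of the other coordinates to $\gamma$ and the remaining $K-k$ to $-\gamma$. On the segment $x_i\in[-\gamma,\gamma]$, we then have $f=x_i$. So the segment contains a point $x^*$ at which all $z_v$ and $o_v$ are differentiable in $x_i$ and $\partial_iu(x^*)\ge1-o(1)$.

At this point, $\partial_io_v=0$ if $r_v(x^*)\ne0$, and $\partial_io_v=\partial_iz_v$ otherwise. (If $z_v(x^*)$ is the endpoint of $I_v$, differentiability forces both derivatives to vanish.) Let $\mathcal A_i$ be the antichain of topmost vertices with $r_v(x^*)\neq0$. Then
$$1-o(1)\le\partial_iu(x^*)=\partial_iL-\sum_{v\in\mathcal A_i}\partial_iL_v .\tag{6}$$
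The right-hand side is a sum of some of the coefficients $a_{v,i}$, so $\sum_v\max(a_{v,i},0)\ge1-o(1)$. By Lemma B.2,
$$\mu(u)=2\sum_{v,i}\max(a_{v,i},0)-\sum_i\partial_iL\ \ge\ 2K-1-o(1).$$
Thus $c_{k,K}\ge2-1/K$ for every $k$.

**Lemma B.3.** *If $1<k<K$, then $\ c_{k,K}\ge\frac12\big(c_{k-1,K-1}+c_{k,K-1}\big)+\frac1{2K}$.*

*Proof.* Let $X^+=\mathcal C(\mathrm{pool}_{k-1,K-1})$ and $X^-=\mathcal C(\mathrm{pool}_{k,K-1})$. Let $e_i$ be the $i$-th basis vector. Let $d_i^\pm$ be the mass of $\mathcal D(\pm e_i,\gamma)$ on the coordinates other than $i$.

**Step 1: restrict one coordinate.** When $x_i=\pm1$ and the other coordinates lie in $[-\gamma,\gamma]$, the function $f$ becomes the order statistic of cost $X^\pm$. Prune $\mathcal D(\pm e_i,\gamma)$, fix $x_i=\pm1$ and zoom. This gives
$$\mu(u)-\mu_i(u)-d_i^\pm\ge X^\pm-o(1).\tag{7}$$

**Step 2: the dead mass controls the residuals.** The points $\pm e_i$ and $\pm\mathbf 1$ have the same $i$-th coordinate, and differ by $1$ in the others. Use Lemma A.2(1) on the dead set, Lemma B.1 outside it, and then Lemma B.2:
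$$\mathrm{res}(\pm e_i)\le\mathrm{res}(\pm\mathbf 1)+d_i^\pm+2\gamma\mu(u)=d_i^\pm+2\gamma X+o(1).\tag{8}$$

**Step 3: the residuals are large.** Let $v\in\mathcal A_i$. Then $I_v$ is a half-line and $o_v(x^*)=0$. Since $\|x^*\|_\infty\le\gamma$, Lemma A.2(2) and (5) give
$$|L_v(0)|\le\gamma\mu(T_v)+\mathrm{res}_{T_v}(0).$$
One of the two numbers $L_v(\pm e_i)=L_v(0)\pm\partial_iL_v$ is at distance at least $|\partial_iL_v|-|L_v(0)|$ from $I_v$. By (5), this distance is at most the corresponding $\mathrm{res}_{T_v}(\pm e_i)$. Sum over the antichain $\mathcal A_i$, and use (6) and Lemma B.2:
$$\mathrm{res}(e_i)+\mathrm{res}(-e_i)\ge1-\partial_iL-\gamma X-o(1).$$

**Step 4: sum over the coordinates.** Together with (8) and Lemma B.2, the last inequality gives
$$\sum_i(d_i^++d_i^-)\ge K-1-5K\gamma X-o(1).$$
Sum (7) over $i$ and both signs, let $n\to\infty$, and then let $\gamma\to0$. We obtain $2(K-1)X\ge K(X^++X^-)+K-1$. Divide by $2K(K-1)$. ∎

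**The logarithmic bound.** Fix a coordinate of largest mass to $2$ or to $-2$. This removes at least a fraction $1/K$ of the mass. Hence $c_{k,K}\ge c_{k-1,K-1}$ if $k>1$, and $c_{k,K}\ge c_{k,K-1}$ if $k<K$.

It follows that $c_{k,K}\ge c_{j,2j-1}$. Combined with Lemma B.3, these inequalities also give, for $j\ge2$,
$$c_{j,2j-1}\ge c_{j-1,2j-3}+\frac1{4j-2}.$$
Since $c_{1,1}=1$, we get $c_{j,2j-1}\ge\sum_{i\le j}\frac1{4i}\ge\frac14\log j$. This completes the proof of Theorem 3.2. ∎

## C The composition argument (Theorem 3.3)

The upper bound is (2). For the lower bound we may assume $\mathcal C(f)>0$. Finite cost and homogeneity make $f$ and $g$ Lipschitz, and $\mathcal C(g)>0$ because $g$ is not constant.

Take certificates $\lambda_f$ and $\lambda_g$ with $\lambda_f(f)>0$ and $\beta:=\lambda_g(g)>0$. By Lemma A.4, it suffices to prove
$$\liminf_m\mathcal C(f\circ_mg)\ge\beta\,\lambda_f(f).\tag{9}$$
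Constants in $O(\cdot)$ depend only on $f$, $g$, $\lambda_f$ and $\lambda_g$. In particular, they are uniform in the variable $y\in[-2,2]^p$ used below.

Fix $\delta\in(0,1)$, a large integer $J$, the number $\varepsilon=J^{-J-1}$, and $m\ge1/\delta$. Choose a formula $u$ with
$$|u-f\circ_mg|\le\varepsilon/J\ \text{ on }Q,\qquad X:=\mu(u)\le\mathcal C(f\circ_mg)+1/J=O(1).$$
Index the blocks by $\nu=(i,s)$, and write $y_\nu:=y_i$. We make two adjustments that preserve these properties.

- Average $u$ over the permutations of $s$, so that $\mu_\nu(u)\le X/m$ for every block.
- For each vertex $v$ and block $\nu$, move the block-$\nu$ coefficients of $\ell_v$ to a new leaf below $v$, with interval $\mathbb R$.

**Step 1: a random restriction.** The measure $\lambda_g$ has total mass zero. So there are $\kappa>0$ and bounded random vectors $A,B\in\mathbb R^q$ such that
$$\lambda_g(\phi)=\kappa\,\mathbb E[\phi(B)-\phi(A)]\quad\text{for every continuous }\phi.$$
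Let $\sigma$ be independent and uniform on $[0,1]$, and set $Z=A+\sigma(B-A)$.

We can arrange that $\mathbb Eg(Z)=0$. Indeed, $g$ maps onto $\mathbb R$, so some $x_0$ satisfies $g(x_0)=-\mathbb Eg(Z)$. Replace $(A,B)$ by $(x_0,x_0)$ with probability $1/2$, and double $\kappa$.

Set $W=\kappa(B-A)$. Integrating over $\sigma$ gives, for every formula $\phi$ and every real $t$,
$$\mathbb E\,\partial_W\phi(Z)=\lambda_g(\phi),\qquad 
\mathbb E\,g(Z+tW)=\mathbb E\int_{\kappa t}^{1+\kappa t}g\big(A+t'(B-A)\big)\,dt'=\beta t+O(t^2).\tag{10}$$
Here $\partial_W$ is the derivative in direction $W$, which exists almost surely.

For each block, draw an independent copy $(A_\nu,B_\nu,\sigma_\nu)$. Draw also an independent *scale* $\alpha_\nu$, uniform on $\{J^{-1},J^{-2},\dots,J^{-J}\}$. Define the input $x(y)$ by
$$x^\nu(y)=\alpha_\nu Z_\nu+\varepsilon y_\nu W_\nu .$$
It lies in $Q$ when $J$ is large. Since $\varepsilon/\alpha_\nu\le1/J$, homogeneity and (10) give $\mathbb Eg(x^\nu(y))=\varepsilon(\beta y_\nu+O(1/J))$. The variables $g(x^\nu(y))$ are bounded and independent, and $f$ is Lipschitz and homogeneous. Therefore
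$$\mathbb E\Big|\frac{u(x(y))}\varepsilon-\beta f(y)\Big|=O\Big(\frac1J+\frac1{\varepsilon\sqrt m}\Big).\tag{11}$$

**Step 2: a cheap formula in $y$.** Call $v$ *$\nu$-heavy* if $\mu_\nu(T_v)>\delta\mu(T_v)$. The root is not heavy for any block, since $m\ge1/\delta$.

A *piece* is a pair $(v,\nu)$ where $v$ is a topmost $\nu$-heavy vertex. Its *weight* is $\omega_{v,\nu}=\mu_\nu(T_v)$, and it is *attached* to the parent of $v$. For fixed $\nu$, the subtrees of the pieces are disjoint. They contain every nonzero coefficient of block $\nu$, because the leaves that carry these coefficients are $\nu$-heavy. Hence
$$\sum_{\text{pieces}}\omega_{v,\nu}=X,\qquad\sum_{\text{pieces}}\mu(T_v)\le X/\delta.\tag{12}$$

Order the blocks by non-increasing scale, breaking ties by a fixed rule. For a piece $(v,\nu)$, set each block $\nu'$ with $\alpha_{\nu'}>\alpha_\nu$ to $x^{\nu'}(0)$, and set all remaining blocks except $\nu$ to zero. Let $\phi_{v,\nu}$ be the resulting output $o_v$, as a function of block $\nu$. It is computed by a formula of mass $\omega_{v,\nu}$. Define
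$$\xi_{v,\nu}=\partial_{W_\nu}\phi_{v,\nu}(\alpha_\nu Z_\nu),\qquad\bar\xi_{v,\nu}=\lambda_g\big(\phi_{v,\nu}(\alpha_\nu\,\cdot)/\alpha_\nu\big).$$
By (10), $\bar\xi_{v,\nu}$ is the conditional expectation of $\xi_{v,\nu}$ given all the scales and all the blocks before $\nu$. Moreover, $|\xi_{v,\nu}|=O(\omega_{v,\nu})$. Since $\lambda_g$ is a certificate, $|\bar\xi_{v,\nu}|\le\omega_{v,\nu}$.

For every piece $(v,\nu)$, add $\varepsilon y_\nu\xi_{v,\nu}$ to the bias of the vertex to which it is attached. Let $U(y)$ be the output of the resulting formula at the input $x(0)$. Define $\bar U(y)$ in the same way with $\bar\xi$. By (12), for every outcome,
$$y\mapsto\bar U(y)/\varepsilon\ \text{ is a formula of mass at most }X.\tag{13}$$

**Step 3: move the blocks out of their heavy subtrees.** We show that
$$\mathbb E|u(x(y))-U(y)|=O\Big(\frac\varepsilon{\delta\sqrt J}\Big).\tag{14}$$
Pass from $u(x(y))$ to $U(y)$ one block at a time, in the order above. At the turn of $\nu$, replace the input $x^\nu(y)$ by $x^\nu(0)$ and add the bias terms of the pieces of $\nu$. By Lemma A.2(2), the output changes by at most the sum, over these pieces, of
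$$E_{v,\nu}=\big|\tilde\phi(x^\nu(y))-\tilde\phi(x^\nu(0))-\varepsilon y_\nu\xi_{v,\nu}\big| .$$
Here $\tilde\phi$ is the output of $v$ just before this turn, as a function of block $\nu$.

Fix such a piece and write $\phi=\phi_{v,\nu}$. Both $\phi$ and $\tilde\phi$ are formulas of mass at most $\mu(T_v)$. Neither depends on $(A_\nu,B_\nu,\sigma_\nu)$, because the bias terms already added involve only the scales and earlier blocks.

The two formulas differ in the inputs of the other blocks and in these bias terms. The bias terms of a block $\nu'$ that lie inside $T_v$ have total size $O(\varepsilon\mu_{\nu'}(T_v))$. So Lemma A.2(2) gives
$$\sup|\tilde\phi-\phi|\le O(1)\sum_{\nu'\ne\nu}\mu_{\nu'}(T_v)\big(\varepsilon+\alpha_{\nu'}\mathbf 1_{\alpha_{\nu'}\le\alpha_\nu}\big).$$
Define $\varphi(t)=\phi\big(\alpha_\nu(A_\nu+t(B_\nu-A_\nu))\big)/\alpha_\nu$, and define $\tilde\varphi$ likewise from $\tilde\phi$. We have $\varepsilon/\alpha_\nu\le1/J$ and $\mathbb E[(\alpha_{\nu'}/\alpha_\nu)\mathbf 1_{\alpha_{\nu'}\le\alpha_\nu}]\le2/J$. Hence
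$$\mathbb E\sup|\tilde\varphi-\varphi|=O(\mu(T_v)/J).\tag{15}$$

If $y_\nu=0$, then $E_{v,\nu}=0$. Otherwise, put $h=\kappa\varepsilon y_\nu/\alpha_\nu=O(1/J)$, so that
$$E_{v,\nu}=\kappa\varepsilon|y_\nu|\,\big|D_h\tilde\varphi(\sigma_\nu)-\varphi'(\sigma_\nu)\big|.$$
With $h_0=J^{-1/2}$, decompose
$$D_h\tilde\varphi-\varphi'=(D_h\tilde\varphi-\tilde\varphi')+(\tilde\varphi'-D_{h_0}\tilde\varphi)+D_{h_0}(\tilde\varphi-\varphi)+(D_{h_0}\varphi-\varphi').$$
The variable $\sigma_\nu$ is uniform and independent of $(\varphi,\tilde\varphi,h)$. At $\sigma_\nu$, each of the four terms therefore has expected absolute value $O(\mu(T_v)/\sqrt J)$. This follows from (15) for the third term, and from Lemma A.3 for the others. Summing over all pieces with (12) proves (14).

**Step 4: replace the slopes by their means.** We show that
$$\mathbb E|U(y)-\bar U(y)|=O(\varepsilon\delta^{1/3}).\tag{16}$$
For a set $P$ of pieces, let $\omega(P)$ be its total weight, and let
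$$\zeta(P)=\sum_{(v,\nu)\in P}y_\nu(\xi_{v,\nu}-\bar\xi_{v,\nu}).$$
We always have $|\zeta(P)|=O(\omega(P))$. Let $P_w$ be the set of pieces attached to a vertex of $T_w$. By Lemma A.2(3),
$$|U(y)-\bar U(y)|\le2\varepsilon\max_{\mathcal A}\sum_{w\in\mathcal A}|\zeta(P_w)| .\tag{17}$$

Suppose $P_w$ contains a piece $(v,\nu)$. Then $w$ is a strict ancestor of $v$, so it is not $\nu$-heavy. Thus each block contributes weight at most $\delta\mu(T_w)$ to $P_w$.

Let $P\subset P_w$ be deterministic. Given the scales, the contributions of the successive blocks to $\zeta(P)$ are martingale differences. It follows that
$$\mathbb E\,\zeta(P)^2=O\big(\delta\,\mu(T_w)\,\omega(P)\big).\tag{18}$$

Now group the pieces into disjoint *cells*, visiting children before parents. At $w$, consider the pieces of $P_w$ that are not yet in a cell. If their weight exceeds $\delta^{1/3}\mu(T_w)$, make them a new cell. This construction is deterministic, and (18) gives $\mathbb E|\zeta(P)|=O(\delta^{1/3}\omega(P))$ for every cell $P$.

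Each $P_w$ consists of the cells formed in $T_w$ and a remainder of weight at most $\delta^{1/3}\mu(T_w)$. So, simultaneously for all antichains,
$$\sum_{w\in\mathcal A}|\zeta(P_w)|\le\sum_{\text{cells }P}|\zeta(P)|+O(\delta^{1/3}X).$$
The right-hand side has expectation $O(\delta^{1/3}X)$. With (17), this proves (16).

**Step 5: conclusion.** By (13), $\lambda_f(\bar U/\varepsilon)\le X$ for every outcome. Take expectations, and integrate (11), (14) and (16) against $|\lambda_f|$:
$$\beta\lambda_f(f)\le\mathcal C(f\circ_mg)+O\Big(\frac1J+\frac1{\varepsilon\sqrt m}+\frac1{\delta\sqrt J}+\delta^{1/3}\Big).$$
Let $m\to\infty$, then $J\to\infty$, then $\delta\to0$. This proves (9). ∎

## D Deriving the main result (Theorem 3.1)

**Upper bound.** Let $M(v)$ be the largest number of pooling neurons on a path ending at $v$. We claim that the function computed by $v$ has cost at most $c_{k,K}^{M(v)}N(v)$. This holds for input neurons. Since $c_{k,K}\ge1$, it passes to identity and ReLU neurons by the properties stated after Definition 2.2. It passes to pooling neurons by (3). The claim at the output neuron is the upper bound.

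**Lower bound.** Let $f_1=\mathrm{pool}_{k,K}$ and $f_{t+1}=f_t\circ_{m_t}\mathrm{pool}_{k,K}$. These functions are positively homogeneous, and have finite cost by (2). By (1), the network that defines $f_M$ has pooling depth $M$ and path-norm $K^M$.

The function $\mathrm{pool}_{k,K}$ takes both signs, so Theorem 3.3 applies at each stage. Choosing $m_1,\dots,m_{M-1}$ successively large brings $\mathcal C(f_M)$ arbitrarily close to $(Kc_{k,K})^M$. Dividing the output by $K^M$ gives the lower bound.

**Exact rewriting of max-pooling.** Theorem 3.2 gives $c_{1,K}=2-1/K$. Visit the neurons in topological order, and replace each pooling neuron by (4), applied to its weighted inputs. Let $N'$ denote the recursion (1) in the new network. At a pooling neuron $v$, order the antecedents so that $n_i:=|\theta^{u_i\to v}|N'(u_i)$ is largest for $i=K$. Then
$$N'(v)=|b_v|+2\sum_in_i-n_K\le|b_v|+(2-1/K)\sum_in_i .$$
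By induction, $N'(v)\le(2-1/K)^{M(v)}N(v)$ for every original neuron. ∎

## E Main related works

**Path-norms with pooling.** The model, and the rule that adds the path-norms of the inputs of a pooling neuron, are those of Gonon et al. (2024). Theisen et al. (2019) also treat pooling in path-based capacity bounds. These works bound statistical complexity from above. We know of no earlier lower bound on the path-norm lost by removing pooling neurons.

**Minimal norm of a function.** Unfolding networks into trees appears in Neyshabur et al. (2015) and underlies the function spaces of E & Wojtowytsch (2020). The latter prove upper bounds for compositions, in the spirit of (2). Exact representation costs are known for one hidden layer (Savarese et al., 2019; Ongie et al., 2020). Ongie et al. (2020) and Maiale (2026) separate one hidden layer from two under norm constraints.

Nakhleh & Nowak (2026) compare the norms induced by several scalar activations, with depth-dependent constants. They also show that depth adds at most a constant factor in dimension one, and Lemma A.3 is a form of that fact. The lower bounds proved here are multivariate and hold at all depths simultaneously.

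**Size and depth of order statistics.** Rewriting maxima with ReLU neurons is classical (Arora et al., 2018), and two hidden layers are now known to suffice (Brunck et al., 2026). The number of neurons needed is studied by Matoba et al. (2022), Safran et al. (2024) and Safran (2026). Dutta et al. (2026) approximate the median in mean square with linear width and constant depth, using weights that grow with the accuracy. These results do not give lower bounds on the path-norm when size and depth are free.

Bakaev et al. (2025) show that ReLU networks with non-negative weights cannot compute the maximum. Appendix B.3 gives a quantitative counterpart: in a nearly optimal network, the negative paths weigh almost $K-1$.

**Boolean formulas.** Lemma B.3 and Step 1 of Appendix C adapt the restriction method of Subbotovskaya (1961), who used it to separate two bases of Boolean gates. The random grouping in Appendix B.1 follows constructions of small threshold formulas (see Friedman, 1986). Theorem 3.3 is a path-norm analogue, with an added average, of the composition conjecture of Karchmer et al. (1995). It relies on real inputs at many scales, and we claim no consequence for that conjecture.
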